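# A sharp radius for the convergence of an affine-scaling algorithm for nonconvex quadratic programming without nondegeneracy assumptions

Claude

*Autonomous unpublished manuscript*

We study the interior ellipsoid algorithm with a fixed radius $\beta\in(0,1)$ for quadratic programs with an arbitrary symmetric Hessian and general linear constraints. The iterates are assumed to be bounded, but no nondegeneracy assumption is made. If $\beta<3\sqrt2/5\approx0.8485$, the iterates and the dual estimates converge to a Kuhn–Tucker pair that satisfies the weak second-order necessary condition. The constant is best possible: for each $\beta\in(3\sqrt2/5,1)$ there is a problem on a three-dimensional box on which neither sequence need converge. For every $\beta<1$, if the iterates do converge, their limit satisfies both necessary conditions.

*Key words:* Nonconvex quadratic programming, interior point methods, affine-scaling methods, degeneracy.

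## 1. Introduction

The interior ellipsoid algorithm of Dikin [3] and Ye and Tse [18] is well understood when the objective is a convex quadratic. Sun [10] proved that it converges without nondegeneracy assumptions if the radius is $2^{-O(L)}$, where $L$ is the input length, and he obtained an ergodic result for the dual estimates. Monteiro and Tsuchiya [8] later proved primal and dual convergence for convex problems with any fixed radius below one.

The algorithm can also be run on nonconvex problems, since a quadratic function is easy to minimize over an ellipsoid. Here the theory is much less complete. Ye [17] and Bonnans and Bouhtou [2] obtained convergence results under nondegeneracy assumptions. Monteiro and Wang [9] proved optimality conditions for convex or concave objectives under primal nondegeneracy. The work closest to ours is that of Tseng [11]. He showed that the objective values, if bounded, converge linearly. He also showed that the iterates converge to a point satisfying the first-order and weak second-order conditions, provided that the feasible set is a box and the Hessian has a rank dominance property. To our knowledge, it has remained open whether bounded iterates converge on a general quadratic program, and whether a limit must be a Kuhn–Tucker point.

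This paper answers the second question for every radius below one, and the first for every such radius except $3\sqrt2/5$. The analysis uses a version of Tsuchiya's local Karmarkar potential function [13] and identifies the dual limit as an analytic center, as in [8, 14]. Variables are grouped by order of magnitude, in the spirit of Vavasis and Ye [16]. The main new observation is that the second-order optimality condition of the subproblem can replace convexity in the estimate of the potential function. Our counterexample couples an oscillation of the kind found by Hall and Vanderbei [6] for long steps in linear programming to a variable that stays away from its bounds.

The problem is
$$\text{(QP)}\qquad \text{minimize}\quad q(x)=\tfrac12x^TQx+c^Tx\qquad\text{subject to}\quad Ax=b,\quad x\ge0,$$
where $x\in\mathbb R^n$, the data are real, and $Q$ is any symmetric matrix. Our assumptions are these:

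1. $A$ has full row rank.
2. A feasible point $x^0>0$ is given.
3. The sequence $\{x^k\}$ generated below is bounded.

The third assumption holds if the feasible points with $q(x)\le q(x^0)$ form a bounded set, as is assumed in [10]. We write $\|\cdot\|$ for the Euclidean norm, $e$ for a vector of ones, and $\operatorname{gm}(y)$ for the geometric mean of the components of $y$. The notation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants. The positive constants $C$ and $\delta$ may change from line to line. They may depend on the problem and on the run, but not on $k$.

**Algorithm 1.1.** Fix $\beta\in(0,1)$. Given a feasible $x^k>0$, put $X_k=\operatorname{diag}(x^k)$ and find any global solution $w^k$ of
$$\text{(SP)}\qquad\text{minimize}\quad q(x^k+w)\qquad\text{subject to}\quad Aw=0,\quad\|X_k^{-1}w\|\le\beta .$$
Set $x^{k+1}=x^k+w^k$ and repeat.

By the optimality conditions for trust region problems [5], a feasible $w^k$ solves (SP) if and only if there are $p^{k+1}$ and $\mu_k\ge0$ such that $\mu_k(\beta-\|X_k^{-1}w^k\|)=0$ and
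$$s^{k+1}\equiv\nabla q(x^{k+1})-A^Tp^{k+1}=-\mu_kX_k^{-2}w^k,\tag{1.1}$$
$$h^TQh+\mu_k\|X_k^{-1}h\|^2\ge0\quad\text{whenever }Ah=0.\tag{1.2}$$
The solution is unique if (1.2) is strict for $h\neq0$. We call $(p^k,s^k)$ the dual estimates.

If $\mu_k=0$, then $x^{k+1}$ is a global solution of (QP) and we stop. Hence we assume $\mu_k>0$ for all $k$. With $v^k=-X_k^{-1}w^k$ we have
$$x_j^{k+1}=x_j^k(1-v_j^k),\qquad x_j^ks_j^{k+1}=\mu_kv_j^k,\qquad\|v^k\|=\beta.\tag{1.3}$$

The pairs $(x^k,s^k)$ lie in the affine space
$$\mathcal M=\{(x,s)\mid Ax=b,\ s-\nabla q(x)\in\operatorname{range}A^T\},$$
whose direction space is
$$\Lambda=\{(h,g)\mid Ah=0,\ g-Qh\in\operatorname{range}A^T\}.$$
Any two elements $(h,g)$ and $(h',g')$ of $\Lambda$ satisfy
$$h^Tg'=h^TQh'=g^Th'.\tag{1.4}$$

A feasible $x$ is a *Kuhn–Tucker point* if $(x,s)\in\mathcal M$ and $x^Ts=0$ for some $s\ge0$. It satisfies the *weak second-order condition* if $h^TQh\ge0$ for every $h$ with $Ah=0$ that vanishes wherever $x$ does. Put
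$$\beta^*=3\sqrt2/5 .$$
Our main result, Theorem 4, states that under assumptions 1–3 and for $\beta<\beta^*$, the iterates converge to a point with both properties and the dual estimates converge to multipliers for that point.

## 2. Convergence analysis

We prove five theorems. Assumptions 1–3 are in force throughout.

(Theorem 1) The objective values converge linearly, and $\mu_k$ tends to zero geometrically.

(Theorem 2) If $\{x^k\}$ converges, its limit satisfies the first-order and weak second-order conditions.

(Theorem 3) If $\beta<\beta^*$, the dual estimates converge.

(Theorem 4) If $\beta<\beta^*$, the iterates converge.

(Theorem 5) If $\beta>\beta^*$, both sequences can fail to converge.

Three lemmas are needed for Theorem 1. The first is the known bound on scaled projections [15]; see also [10, Lemma 3].

**Lemma 1.** *Let $H$ be a subspace of $\mathbb R^d$. As $D$ ranges over the positive diagonal matrices, the orthogonal projections onto $H$ for the inner products $h^TDh'$ are uniformly bounded in the Euclidean operator norm.* □

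The second is an inequality of Bochnak–Łojasiewicz type, proved by the usual curve selection argument.

**Lemma 2.** *Let $F,a_1,\dots,a_p,u_1,\dots,u_p$ be semialgebraic functions on a semialgebraic set $Z$. Suppose that, along every $C^1$ curve in $Z$, the functions $F$ and $u_i$ are differentiable and $F'=\sum a_iu_i'$. Then for every real $F_0$ there is a $C$ such that*
$$|F-F_0|\le C\sum|a_iu_i|\quad\text{wherever }|F-F_0|\le1/C .$$

**Proof.** Otherwise, for each $t\in(0,1)$ there is a point $z(t)\in Z$ at which $0<|F-F_0|\le t$ and $\sum|a_iu_i|\le t|F-F_0|$. We can choose $z(t)$ semialgebraic in $t$ [4, Chapter 6]. For small $t>0$, a semialgebraic function of $t$ is either zero or a convergent Puiseux series [1]. Thus the curve is $C^1$ for small $t$, and $|u_i'|\le C|u_i|/t$ along it. The leading exponent of $F-F_0$ is positive, so $|F'|\ge\delta|F-F_0|/t$. This contradicts $F'=\sum a_iu_i'$ as $t\to0$. □

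**Lemma 3.** *Let $0<\lambda<1$. Suppose that positive numbers $y_i,R_i$ satisfy $R_{i+1}\le\lambda R_i$ and $\log(y_i/y_{i+1})\le C\min\{1,y_i/R_i\}$ for $0\le i<T$. Then*
$$y_T/R_T\ge\min\{y_0/R_0,\ \exp(-C)\log(1/\lambda)/C\}.$$

**Proof.** If $y_i/R_i\le\log(1/\lambda)/C$, the ratio does not decrease at step $i$. In any case it is multiplied by at least $\exp(-C)$. □

The first assertion below is due to Tseng [11]. We include a proof because we need the estimates (2.1).

**Theorem 1.** *Let $0<\beta<1$. The values $q(x^k)$ decrease Q-linearly to a limit $q_\infty$, and $\{s^k\}$ is bounded. With $R_k=\sum_{i\ge k}\mu_i$, there is a $\lambda\in(0,1)$ such that, for all $j$ and $k$,*
$$\mu_k\le R_k\le C\mu_k,\qquad R_{k+1}\le\lambda R_k,\qquad x_j^k\ge\delta R_k.\tag{2.1}$$

**Proof.** By (1.1) and (1.2),
$$q(x^k)-q(x^{k+1})=\mu_k\beta^2+\tfrac12(w^k)^TQw^k\ge\tfrac12\mu_k\beta^2 .$$
The limit $q_\infty$ is finite by assumption 3. Along curves in $\mathcal M$ we have $q'=s^Tx'$. Hence Lemma 2 and (1.3) give, for large $k$,
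$$\tfrac12\beta^2R_{k+1}\le q(x^{k+1})-q_\infty\le C\sum_j|x_j^{k+1}s_j^{k+1}|\le C\mu_k .$$
These two displays imply the linear rate and the first two estimates in (2.1).

Since $AX_k^2s^{k+1}=0$, the vector $A^Tp^{k+1}$ is a scaled projection of $\nabla q(x^{k+1})$. So $\{s^k\}$ is bounded by Lemma 1. Then (1.3) gives $|v_j^k|\le\min\{\beta,Cx_j^k/R_k\}$, and Lemma 3 gives the last estimate. □

The next three lemmas serve both Theorem 2 and Theorem 3. To a vector $v\in\mathbb R^\ell$ whose components are below one, we attach the numbers
$$\sigma=e^Tv,\quad\nu=\|v\|^2,\quad\theta=\sigma/\ell,\quad\pi=1-\theta,\quad r=\|v-\theta e\|,\quad\Gamma=\operatorname{gm}(e-v).\tag{2.2}$$
They satisfy $\Gamma\le\pi$ and $\sigma-\nu=\pi\sigma-r^2$.

**Lemma 4.** (a) *If $\beta<\beta^*$, there is a $\delta>0$ such that, for all $\ell\geq1$, $\|v\|\le\beta$ and $\zeta\ge0$,*
$$(\Gamma/\pi)(\pi\sigma+\zeta^2-r\zeta)-(\sigma-\nu)\ge\delta(r^2+\zeta^2).$$

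(b) *If $\|v\|<1$, $\sigma>\nu$, and $v$ has a negative component, then $1-\nu/\sigma<\Gamma$.*

**Proof.** Let $a=\max_jv_j$ and $u_j=(v_j-\theta)/\pi$. Since $\sum u_j=0$,
$$1-\frac\Gamma\pi\le-\log\frac\Gamma\pi=\frac1\ell\sum_ju_j^2\int_0^1\frac{t\,dt}{1-tu_j}.$$
For $\theta\ge0$ it follows that
$$\sigma(\pi-\Gamma)\le K(\theta,a)\,r^2,\qquad K(\theta,a)\equiv\int_0^1\frac{\theta t\,dt}{(1-t)(1-\theta)+t(1-a)}.\tag{2.3}$$
The function $K$ is nondecreasing in both arguments. Using $\sum_{i\ge0}u^i/(i+2)\le\frac13+\frac1{4(1-u)}$ at $u=\max_j u_j\in[0,1)$, we also get
$$K(\theta,a)\le\frac{\theta}{3(1-\theta)}+\frac{\theta}{4(1-a)}.\tag{2.4}$$

(a) It suffices to find $\kappa\in(0,3/4)$, depending only on $\beta$, with $\sigma(\pi-\Gamma)\le\kappa r^2$. Indeed, the left side of the assertion is then at least
$$(\Gamma/\pi)\left[(1-\kappa)r^2-r\zeta+\zeta^2\right].$$
The form in brackets is positive definite, and $\Gamma/\pi\ge(1-\beta)/(1+\beta)$. The cases $\ell=1$ and $\sigma\le0$ are trivial.

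Let $\ell=2$. Then $\Gamma^2=\pi^2-r^2/2$, so $\sigma(\pi-\Gamma)=\theta r^2/(\pi+\Gamma)$. By compactness we need only $\theta/(\pi+\Gamma)<3/4$, that is, $7\theta-3<3\Gamma$. This is clear if $\theta\le3/7$. Otherwise we use $\theta^2+r^2/2<9/25$, which gives $\theta<3/5$ and
$$9\Gamma^2-(7\theta-3)^2>\left(\tfrac35-\theta\right)\left(31\theta-\tfrac{27}5\right)>0 .$$

Let $\ell\ge3$. Then $\theta\le\beta/\sqrt3<0.49$. For $\alpha\ge0$, the Cauchy–Schwarz inequality gives
$$(a+\alpha\theta)^2\le\beta^2\left(1+\frac{2\alpha+\alpha^2}{\ell}\right)\le\frac6{25}(\alpha^2+2\alpha+3).$$
The choices $\alpha=7/15$ and $\alpha=1$ yield $1-a\ge\max\{7\theta/15,\ \theta-1/5\}$. If $\theta\le3/8$, then (2.4) gives $K\le\frac15+\frac{15}{28}<0.743$. If $3/8\le\theta\le0.49$, it gives
$$K\le\frac\theta{3(1-\theta)}+\frac\theta{4(\theta-1/5)}.$$
The right side is convex in $\theta$ and is below $0.743$ at both endpoints.

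(b) Replacing the negative components by zero lowers $\Gamma$ strictly and raises $1-\nu/\sigma$. So it suffices to prove
$$\Gamma\ge1-\nu/\sigma\tag{2.5}$$
for nonzero $v\ge0$ with a zero component. Note that (2.3) implies (2.5) whenever $K\le1$.

On a ray from the origin, the left side of (2.5) is concave, the right side is affine, and both tend to one at the origin. We may therefore assume $\nu=1$. Let $v$ have $p+1$ positive components. If $p=0$, the right side is zero. If $p\ge1$, we may assume $\ell=p+2$, because further zero components only raise $\Gamma$. Then $\theta\le\sqrt{p+1}/(p+2)<0.48$. If $a\le0.85$, we are done, because
$$K(0.48,0.85)=\tfrac{12}{13}\left(\log\tfrac{52}{15}-\tfrac{37}{52}\right)\left(\tfrac{52}{37}\right)^2<0.97 .$$

Suppose $a>0.85$. The other $p$ positive components have some sum $\sigma'$, and their squared norm is $\nu'=1-a^2<0.53^2$. Put $\alpha=\nu'/\sigma'<0.53$. Since $K(0.53,0.53)<1$, inequality (2.5) holds for these $p$ components, and so
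$$\Gamma^{p+2}\ge(1-a)(1-\alpha)^p.$$
Put $S=\sigma-1\in(0,\sigma')$ and $y=a(a-\alpha)/S$. Then
$$1-a\ge\frac{\nu'}2\ge\frac{S^2}{2p},\qquad\frac{(1-\alpha)\sigma}S=1+y,\qquad\sigma^2y\ge\frac{(1+S)^2}{4S}\ge1 .$$
Hence $(\Gamma\sigma/S)^{p+2}\ge\sigma^2(1+y)^p/(2p)$. This is at least one for $p=1$. It is at least one for $p\ge2$ as well, since $(1+y)^p\ge(1+py/2)^2\ge2py$. As $S/\sigma=1-\nu/\sigma$, we obtain (2.5). □

We now isolate the variables of one order of magnitude. Let $k\to\infty$ along a subsequence, and let $t_k>0$ satisfy $t_k^2=o(R_{k-1})$. We call the subsequence *regular for* $\{t_k\}$ if two conditions hold. First, for every $j$, the ratios $x_j^k/t_k$ and $x_j^kt_k/R_{k-1}$ have limits in $[0,\infty]$. Let $I$ be the set of $j$ for which the first limit is positive and finite, and define $J$ in the same way from the second limit. These sets are disjoint. Second, for every $i\ge0$, the following limits exist:
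$$\bar\mu_i=\lim\frac{\mu_{k+i}}{R_{k-1}},\qquad\bar v^i=\lim v^{k+i},\qquad\bar\psi_i=\lim\frac{(x_I^{k+i})^Ts_I^{k+i}}{R_{k-1}}.$$
These three sequences are bounded by (1.3), so a diagonal argument always gives a regular subsequence.

**Lemma 5.** *Consider a regular subsequence with $I\ne\emptyset$, and fix $i\ge0$. Form the numbers (2.2) from $\bar v^i_I$, and let $\zeta=\|\bar v^i_J\|$. Then:*

(a) $\bar\psi_{i+1}=\bar\mu_i(\sigma-\nu)\ge0$ *and* $\bar\psi_i\ge\bar\mu_i(\sigma-\nu/4)$;

(b) $\pi\bar\psi_i\ge\bar\mu_i(\pi\sigma+\zeta^2-r\zeta)$;

(c) *if $t_k/R_{k-1}\to\infty$, then* $\bar\psi_{i+1}\le\sqrt n\,\bar\mu_i\zeta$.

**Proof.** Write $\mu=\bar\mu_i$ and $v=\bar v^i$. In a pair $(h,g)$, give the coordinate $h_j$ the weight $x_j^{k+i}$ and the coordinate $g_j$ the weight $R_{k-1}/x_j^{k+i}$. Let $T_k$ divide each coordinate by its weight. After passing to a further subsequence,
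$$T_k(x^{k+i},s^{k+i})\to(e,\bar g),\qquad T_k(x^{k+i+1},s^{k+i+1})\to(e-v,\mu v),$$
where $e^T\bar g_I=\bar\psi_i$. Let $\bar\Lambda$ be the linear space of all limits of sequences $T_kP^k$ with $P^k\in\Lambda$. By (1.4) and (1.2), its elements satisfy
$$h^Tg'=g^Th',\qquad h^Tg+\mu\|h\|^2\ge0.\tag{2.6}$$

*Claim.* Let $\omega_k$ be $t_k$ or $R_{k-1}/t_k$. Suppose that $T_kP^k\to\bar P$, where either $P^k\in\Lambda$, or $P^k\in\mathcal M$ and $\omega_k\to0$. Keep the coordinates of $\bar P$ whose weights are $\asymp\omega_k$, and set the others to zero. The resulting vector lies in $\bar\Lambda$.

*Proof of the Claim.* Let $U$ be the set of coordinates with weights $O(\omega_k)$, so that $P_U^k=O(\omega_k)$. Then $P_U^k$ lies in the coordinate projection $\Lambda_U$. This is clear in the first case. In the second case $P_U^k\to0$, so the closed affine space $\mathcal M_U$ contains zero and equals $\Lambda_U$.

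A fixed linear right inverse of the projection gives $\tilde P^k\in\Lambda$ with $\tilde P^k_U=P^k_U$ and $\|\tilde P^k\|\le C\|P_U^k\|$. The coordinates of $T_k\tilde P^k$ outside $U$ tend to zero. Thus $\bar P_U$, extended by zeros, lies in $\bar\Lambda$. The same argument applies to the set of coordinates with weights $o(\omega_k)$. Subtracting the two vectors proves the claim.

In the rest of this proof, subvectors are extended by zeros. Put $\Delta=(\mu v-\bar g)_I$. Apply the claim with $\omega_k=t_k$ to the two iterates, and with $\omega_k=R_{k-1}/t_k$ to their difference. We find that $\bar\Lambda$ contains
$$P_0=(e_I,\bar g_J),\qquad P_1=((e-v)_I,\mu v_J),\qquad P_2=(-v_J,\Delta).$$
The symmetry in (2.6), applied to $P_1$ and $P_2$, gives $(e-v)^T\Delta=-\mu\zeta^2$.

For a real $\kappa$, let $y=((1-\kappa)e-v)_I$, which is the first half of $P_1-\kappa P_0$. Applying (2.6) to $P_2+\alpha(P_1-\kappa P_0)$ gives
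$$2\alpha\,y^T\Delta+\mu(\zeta^2+\alpha^2\|y\|^2)\ge0\quad\text{for all real }\alpha .$$
Hence $|y^T\Delta|\le\mu\|y\|\zeta$. On the other hand, $y^T\Delta=-\mu\zeta^2-\kappa(\mu\sigma-\bar\psi_i)$. Therefore
$$\kappa\bar\psi_i\ge\mu(\kappa\sigma+\zeta^2-\|y\|\zeta).$$
Taking $\kappa=\pi$ proves (b). Taking $\kappa=1$ gives $\bar\psi_i\ge\mu(\sigma-\nu/4)$. The equality in (a) follows from (1.3). So $\{\bar\psi_i\}$ is nonincreasing. It tends to zero by (2.1), and hence is nonnegative. This proves (a).

In case (c), $R_{k-1}/t_k\to0$, so the claim also puts $((e-v)_J,\mu v_I)$ in $\bar\Lambda$. Symmetry with $P_1$ gives $\bar\psi_{i+1}=\mu\sum_{j\in J}v_j(1-v_j)\le\sqrt n\,\mu\zeta$. □

When $\beta<\beta^*$, Lemmas 4(a) and 5 combine to give
$$\Gamma\bar\psi_i-\bar\psi_{i+1}\ge\delta\bar\mu_i(r^2+\zeta^2),\tag{2.7}$$
with $\delta$ depending only on $\beta$.

To define the potential function, let $y^k=x^k/R_{k-1}$. By (1.3) and (2.1),
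$$y_j^k\ge\delta,\qquad|s_j^k|\le2/y_j^k,\qquad y_j^{k+1}=(1-v_j^k)(R_{k-1}/R_k)\,y_j^k.\tag{2.8}$$
From now on, $\ell$ is the number of indices $i$ for which the $i$th smallest component of $y^k$ does not tend to infinity. If $\ell=0$, then $s^k\to0$. If $\ell\ge1$, let $N_k$ index the $\ell$ smallest components, and put
$$Y_k=\operatorname{gm}(y^k_{N_k}),\qquad\phi_k=\frac{(x_{N_k}^k)^Ts_{N_k}^k}{\ell\operatorname{gm}(x^k_{N_k})}.$$
Then $0<\liminf Y_k<\infty$ and $|\phi_k|\le2/Y_k$.

**Lemma 6.** *Let $\ell\ge1$.*

(a) *Every subsequence on which $Y_{k+1}$ is bounded has a further subsequence, regular for $t_k=R_{k-1}$, with the following properties: $N_k=N_{k+1}=I$; $J$ is the support of $\lim x^k$; $\bar\mu_0>0$; $Y_k\to\bar Y\in(0,\infty)$; and*
$$\phi_k\to\frac{\bar\psi_0}{\ell\bar Y},\qquad\phi_{k+1}\to\frac{\bar\psi_1}{\ell\bar Y\Gamma},\tag{2.9}$$
*where $\Gamma$ is formed from $\bar v^0_I$.*

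(b) $0<\limsup\phi_k<\infty$.

**Proof.** (a) By (2.8), $Y_k$ and $R_{k-1}/R_k$ are bounded on the subsequence. Thus the components of $y^k$ and $y^{k+1}$ indexed by $N_k$ are bounded. The other components tend to infinity by the definition of $\ell$. All assertions now follow from (2.1) on passing to a regular subsequence.

(b) The sequence $\{\phi_k\}$ is bounded. Apply (a) to a subsequence on which $Y_{k+1}\to\liminf Y_k$. If $\limsup\phi_k\le0$, then $\bar\psi_0\le0$. Lemma 5(a) gives $\bar\psi_0\ge\frac34\bar\mu_0\nu$, so $\bar v_I^0=0$. Now (2.8) yields $\bar Y\le\lambda\liminf Y_k$, which is impossible. □

**Theorem 2.** *Let $0<\beta<1$. If $x^k\to x^*$, then $x^*$ is a Kuhn–Tucker point of (QP) and satisfies the weak second-order condition.*

**Proof.** The second-order condition follows from (1.2), because $\mu_k\to0$.

Suppose that $x^*$ is not a Kuhn–Tucker point. Every cluster point $s$ of $\{s^k\}$ satisfies $(x^*,s)\in\mathcal M$ and $s^Tx^*=0$, so it has a negative component. Hence $\min_js_j^k\le-\delta$ for large $k$, and $\ell\ge1$.

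Choose a subsequence on which $\phi_{k+1}\to\limsup\phi_k>0$ and $s_j^{k+1}\le-\delta$ for one fixed $j$. Lemma 6(a) applies to it. We have $j\in I$ by (2.8), and $\bar v_j^0<0$ by (1.3) and (2.1).

Now use Lemma 5 with $i=0$. Here $\zeta=0$ because $w^k\to0$, and $\sigma>\nu$ because $\bar\psi_1>0$. Lemmas 4(b) and 5(b) give
$$\bar\psi_1=\bar\mu_0\sigma(1-\nu/\sigma)<\Gamma\bar\mu_0\sigma\le\Gamma\bar\psi_0 .$$
By (2.9), the limit of $\phi_k$ on the subsequence exceeds that of $\phi_{k+1}$. This contradicts the choice of the subsequence. □

**Theorem 3.** *Let $0<\beta<\beta^*$. Then $(p^k,s^k)$ converges to a limit $(p^*,s^*)$ with $s^*\ge0$. Let $N$ be the support of $s^*$ and $B$ its complement. Then $y_j^k\to\infty$ for $j\in B$, while $x_j^k\asymp R_{k-1}\asymp\mu_k$ for $j\in N$.*

**Proof.** We first prove the assertions about $s^k$. They are immediate if $\ell=0$, so let $\ell\ge1$.

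*Claim.* There is a finite set $\mathcal S$ of nonnegative vectors with the following property. Suppose that $\phi_k$ and $\phi_{k+1}$ tend to the same $\alpha>0$ along a subsequence. Then, along a further subsequence as in Lemma 6(a), $\bar v_I^0$ is a multiple of $e$ and $s^{k+1}$ tends to some $\bar s\in\mathcal S$ with support $I$. Moreover,
$$\bar s_j=\alpha\lim\operatorname{gm}(x_I^{k+1})/x_j^{k+1}\qquad(j\in I).\tag{2.10}$$

*Proof of the Claim.* By (2.7) and (2.9), $r=\zeta=0$. So the numbers $x_j^{k+1}s_j^{k+1}/R_{k-1}$, $j\in I$, have a common positive limit. This gives (2.10). Outside $I$ we have $s_j^{k+1}\to0$ by (2.8).

Let $\bar x=\lim x^{k+1}$, whose support is $J$. Take any $(x,s)\in\mathcal M$ such that $x$ vanishes outside $J$ and $s$ vanishes outside $I$. By (1.4),
$$(x-\bar x)_J^Ts_J^{k+1}=(s-\bar s)_I^Tx_I^{k+1}.$$
Divide by $R_{k-1}$. The left side tends to zero, by (1.3) and $\zeta=0$. In view of (2.10), we get $\sum_{j\in I}(s_j-\bar s_j)/\bar s_j=0$. Therefore $\bar s$ is the unique maximizer of the strictly concave function $\sum_{j\in I}\log s_j$ over all such $s$ with $s_I>0$. It is determined by the pair $(I,J)$, and the claim follows.

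Suppose that $\{\phi_k\}$ does not converge. By Lemma 6(b), we can pick $\alpha>0$ strictly between its lower and upper limits. We can also arrange that $\alpha$ is not the geometric mean of the positive components of any member of $\mathcal S$. There are infinitely many $k$ with $\phi_k<\alpha\le\phi_{k+1}$. Lemma 6(a) applies to these, and (2.7) gives $\lim\phi_{k+1}\le\lim\phi_k$ on a further subsequence. Both limits thus equal $\alpha$. But then (2.10) gives $\alpha=\operatorname{gm}(\bar s_I)$, a contradiction.

Hence $\phi_k$ has a positive limit and $\{Y_k\}$ is bounded. By Lemma 6(a), $N_k$ is eventually a fixed set $N$, and $\mu_k\asymp R_{k-1}$. The claim now applies to every subsequence. It shows that all cluster points of $\{s^k\}$ lie in $\mathcal S$ and have support $N$. It also shows that the components of $v_N^k$ differ from each other by $o(1)$. Thus $\operatorname{gm}(x_N^k)/x_j^k$ changes by $o(1)$ in one step, and (2.10) gives $s^{k+1}-s^k\to0$. A bounded sequence with vanishing increments and finitely many cluster points converges.

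This proves everything except the convergence of $p^k$, which is not used below. That convergence follows from the convergence of $x^k$, proved in Theorem 4, because $A^Tp^k=\nabla q(x^k)-s^k$ and $A$ has full row rank. □

To pass to the primal iterates, we need a rate for the components of $s^k$ that tend to zero.

**Lemma 7.** *If $\beta<\beta^*$, then $s_B^k=O(\gamma^k)$ for some $\gamma\in(0,1)$.*

**Proof.** By (2.8), it suffices to show that $y_j^k$ grows geometrically for $j\in B$.

*Claim 1.* There is an integer $T\geq1$ with the following property. On every regular subsequence with $I\ne\emptyset$ and $t_k/R_{k-1}\to\infty$, the mean of $\log(y_j^{k+T}/y_j^k)$ over $j\in I$ has a limit in $[2,\infty]$.

*Proof of Claim 1.* The constants in this proof depend neither on $T$ nor on the subsequence. By (2.1), the limits $\bar R_i=\lim R_{k+i}/R_{k-1}=\sum_{i'\ge i}\bar\mu_{i'}$ exist and satisfy
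$$\bar R_0\le\lambda,\qquad\bar R_{i+1}\le\lambda\bar R_i,\qquad\bar R_i\le C\bar\mu_i.$$
Let $\gamma_i=\lim\operatorname{gm}(x_I^{k+i})/\operatorname{gm}(x_I^k)>0$. The limit in the claim is $\log(\gamma_T/\bar R_{T-1})$. We may assume $\bar R_{T-1}>0$, so that $\bar\mu_i>0$ for $i<T$.

Fix such an $i$ and use the notation of Lemma 5, in which $\Gamma=\gamma_{i+1}/\gamma_i$. Part (a) gives $\sigma\ge\nu$, and hence $0\le\log(1/\Gamma)\le C\sigma$. Part (c) gives $\sigma-\nu\le\sqrt n\,\zeta$. Since $\pi\sigma=(\sigma-\nu)+r^2$, it follows that
$$(\sigma-\nu)\log(1/\Gamma)\le C(r^2+\zeta^2).$$
By (2.7) and $\Gamma\ge1-\beta$, there is a constant $\kappa>0$ with
$$\Gamma\bar\psi_i\ge\bar\psi_{i+1}\bigl(1+\delta\log(1/\Gamma)\bigr)\ge\bar\psi_{i+1}\Gamma^{-\kappa}.$$
As $\bar\psi_0\le2n$, induction gives $\bar\psi_i\le2n\gamma_i^{1+\kappa}$. Part (a) also gives $\bar\psi_i\ge\frac34\bar\mu_i\sigma$. Therefore
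$$\log(\gamma_i/\gamma_{i+1})\le C\min\{1,\gamma_i^{1+\kappa}/\bar R_i\}.$$
Lemma 3, applied to $\gamma_i^{1+\kappa}$, shows that $\gamma_{T-1}^{1+\kappa}\ge\delta\bar R_{T-1}$. Hence $\gamma_T/\bar R_{T-1}\ge\delta\lambda^{-T\kappa/(1+\kappa)}$, and any sufficiently large $T$ will do.

Given $M>1$, sort the numbers $x_j^k$, $j\in B$, and cut the list wherever consecutive entries differ by a factor greater than $M$. Call the pieces *blocks*. Call a block *low* if its least entry is at most $R_{k-1}^{2/3}$.

*Claim 2.* For some $M$ and all large $k$, the mean of $\log(y_j^{k+T}/y_j^k)$ over each low block is at least one.

*Proof of Claim 2.* Otherwise we can let $M\to\infty$ and $k\to\infty$ in such a way that $M^nR_{k-1}^{1/6}\to0$ and a fixed index set $B'$ is a low block violating the claim. For $j\in B'$ we have $(x_j^k)^2=o(R_{k-1})$ and $x_j^k/R_{k-1}\to\infty$. Pass to a subsequence that is regular for each of the choices $t_k=x_j^k$, $j\in B'$. The resulting sets $I$ avoid $B\setminus B'$, because $M\to\infty$. They avoid $N$, because $y_N^k$ is bounded. So they partition $B'$, which contradicts Claim 1.

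Fix this $M$, and put $F_k=\sum_{j\in B}(y_j^k)^{-\alpha}$ with $\alpha>0$. Within a block formed at time $k$, the numbers $\log y_j^k$ differ from their mean by at most a constant $D$. The same is true of the numbers $\log y_j^{k+T}$.

If numbers $u_j\in[-D,D]$ have mean zero, then by convexity the mean of $\exp(-\alpha u_j)$ lies between $1$ and $\cosh(\alpha D)$. Thus, in $T$ steps, the contribution of a low block to $F_k$ is multiplied by at most $\chi=\exp(-\alpha)\cosh(\alpha D)$. Choose $\alpha$ so small that $\chi<1$. In every other block, $y_j^{k+T}\ge(1-\beta)^TR_{k-1}^{-1/3}$. Hence, for large $k$,
$$F_{k+T}\le\chi F_k+CR_{k-1}^{\alpha/3}.$$
By (2.1), $F_k$ tends to zero geometrically. □

We can now prove the main result.

**Theorem 4.** *Let $Q$ be any symmetric matrix, let assumptions 1–3 hold, and let $0<\beta<3\sqrt2/5$. Either Algorithm 1.1 stops at a global solution, or*
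$$\sum_{i\ge k}\|x^{i+1}-x^i\|=O(k^{-1/4}).$$
*In the second case, $(x^k,p^k,s^k)$ converges to a triple with*
$$Ax^*=b,\quad\nabla q(x^*)=A^Tp^*+s^*,\quad x^*\ge0,\quad s^*\ge0,\quad(x^*)^Ts^*=0,$$
*and $x^*$ satisfies the weak second-order condition.*

**Proof.** Only the estimate needs proof. It gives the convergence of $x^k$, and the rest then follows from (1.1)–(1.3), assumption 1, and $s^k\to s^*\ge0$.

The algorithm is invariant under positive scalings of the variables, so we may assume $s_N^*=e$. We write $\varepsilon_k$ for any scalar or vector that is $O(\gamma^k)$ for some $\gamma<1$. Thus $x_N^k=\varepsilon_k$ and $s_B^k=\varepsilon_k$. Fix a cluster point $\bar x$ of $\{x^k\}$. Then $(\bar x,s^*)\in\mathcal M$ and $\bar x_N=0$.

Define
$$V=\{h_N\mid Ah=0\},\qquad\Lambda_0=\{(h,g)\in\Lambda\mid h_N=0,\ g_B=0\},\qquad H=\{h_B\mid(h,g)\in\Lambda_0\}.$$
Let $\Pi$ be the orthogonal projection onto $V$, and note that $x_N^k\in V$. If $(0,g)\in\Lambda_0$, then $\Pi g_N=0$. Hence the rule $Eh_B=\Pi g_N$, for $(h,g)\in\Lambda_0$, defines a linear map $E:H\to V$.

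The vector $(x^k-\bar x,s^k-s^*)$ lies in $\Lambda$, so (1.4) gives
$$h^Ts_B^k=(Eh)^Tx_N^k\qquad(h\in H).\tag{2.11}$$
Its distance from $\Lambda_0$ is $O(\|x_N^k\|+\|s_B^k\|)$. So there are $u^k\in H$ with
$$x_B^k=\bar x_B+u^k+\varepsilon_k,\qquad\Pi(s_N^k-e)=Eu^k+\varepsilon_k.\tag{2.12}$$

Let $d^k$ be the projection of $w_B^k$ onto $H$ for the inner product $\langle h,h'\rangle_k=\sum_{j\in B}h_jh_j'/(x_j^k)^2$. Put $\zeta_k=\langle d^k,d^k\rangle_k^{1/2}\le\beta$ and $\Delta^k=s_N^{k+1}-s_N^k$. By Lemma 1 and (2.12),
$$w_B^k=d^k+\varepsilon_k,\qquad\Pi\Delta^k=Ed^k+\varepsilon_k.\tag{2.13}$$
By (1.1) and (2.11),
$$\langle d^k,h\rangle_k=-(Eh)^Tx_N^{k+1}/\mu_k\qquad(h\in H).\tag{2.14}$$
In particular, $d^k$ is orthogonal to $\ker E$ in this inner product. Lemma 1 gives $\|d^k\|\le C\operatorname{dist}(d^k,\ker E)\le C\|Ed^k\|$. Hence
$$\|w^k\|\le C\|Ed^k\|+\varepsilon_k.\tag{2.15}$$
If $N$ is empty, then $E=0$ and we are done. Assume $\ell=|N|\ge1$.

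Let $\sigma_k,\nu_k,\theta_k,\pi_k,r_k,\Gamma_k$ be the numbers (2.2) formed from $v_N^k$. The proof of Theorem 3 gives $r_k\to0$ and $\phi_k\to\operatorname{gm}(s_N^*)=1$. By (1.3), $x_N^k/\mu_k=\theta_ke+o(1)$, so $\theta_k\ge\delta$ for large $k$. Put
$$\xi^k=\frac{\ell\,x_N^k}{e^Tx_N^k},\qquad f_k=\frac{e^Tx_N^{k+1}}{\ell\mu_k}=\theta_k\pi_k+o(1).$$
Then $\xi^k\to e$, and so $e\in V$.

Let $E_k^*:V\to H$ be the adjoint of $E$ when $H$ carries $\langle\cdot,\cdot\rangle_k$. Put $G_k=EE_k^*$ and $z^k=G_k\xi^{k+1}$. Equation (2.14) says that $d^k=-f_kE_k^*\xi^{k+1}$, so
$$Ed^k=-f_kz^k,\qquad\zeta_k^2=f_k^2\,(\xi^{k+1})^Tz^k.\tag{2.16}$$
For $a\in V$, least squares duality gives
$$a^TG_ka=\min\Big\{\sum_{j\in B}(x_j^kg_j)^2\ \Big|\ g^Th=a^TEh\text{ for all }h\in H\Big\}.\tag{2.17}$$
By Lemma 1, the minimizer satisfies $\|g\|\le C\|a\|$.

In view of (2.15) and (2.16), we must show that $\sum_{i\ge k}\|z^i\|=O(k^{-1/4})$. All estimates below are for large $k$.

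*Claim 1.* $\theta_k^2\|G_k\|\le1+o(1)$.

*Proof of Claim 1.* Take $h\in H$ with $\langle h,h\rangle_k=1$, and extend it by zeros on $N$. Take a unit vector $a\in V$, and choose $h'$ with $Ah'=0$, $h'_N=a$ and $\|h'\|\le C$. By (1.4), $h^TQh=0$ and $h^TQh'=a^TEh$.

Insert $h-\theta_k\mu_kh'$ in (1.2) and divide by $\mu_k$. The ratio $\theta_k\mu_k/x_j^k$ tends to one on $N$ and to zero on $B$. We therefore get $-2\theta_ka^TEh+2+o(1)\ge0$, uniformly in $a$ and $h$. This is the claim.

*Claim 2.* $S_k\equiv\sum_{i\ge k}(r_i^2+\zeta_i^2)=O(1/k)$.

*Proof of Claim 2.* Put $\psi_k=(x_N^k)^Ts_N^k$ and $a=x_N^{k+1}-\pi_kx_N^k\in V$. The components of $a$ are $x_j^k(\theta_k-v_j^k)$, so $\|a\|\le(1+o(1))\mu_k\theta_kr_k$. By (1.3), (2.13), (2.16) and Claim 1,
$$\begin{aligned}\pi_k\psi_k&=\pi_k\mu_k\sigma_k-(x_N^{k+1})^T\Delta^k+a^T\Delta^k\\&\ge\mu_k\left[\pi_k\sigma_k+\zeta_k^2-(1+o(1))r_k\zeta_k+\varepsilon_k\right].\end{aligned}$$
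Also $\psi_{k+1}=\mu_k(\sigma_k-\nu_k)$. Lemma 4(a) now gives
$$\phi_k-\phi_{k+1}=\frac{\Gamma_k\psi_k-\psi_{k+1}}{\ell\operatorname{gm}(x_N^{k+1})}\ge\delta(r_k^2+\zeta_k^2)+\varepsilon_k .$$
Summation yields $S_k\le C|\phi_k-1|+\varepsilon_k$. In particular, $\zeta_k\to0$.

To bound $|\phi_k-1|$ we use Lemma 2. Let $Z$ be the set of all $(\xi,u,g,x)\in V\times H\times\mathbb R^B\times\mathbb R^B$ such that $\xi>0$ and $g^Th=\xi^TEh$ for all $h\in H$. On $Z$ define
$$F=\frac{\xi^T(e+Eu)}{\ell\operatorname{gm}(\xi)},\qquad\tilde a=\Pi\left[\frac{e+Eu}{\ell\operatorname{gm}(\xi)}-\frac F\ell\,\xi^{-1}\right],$$
where $\xi^{-1}$ is taken componentwise. Along curves in $Z$,
$$F'=\tilde a^T\xi'+\frac{g^Tx'-g^T(x-\bar x_B-u)'}{\ell\operatorname{gm}(\xi)}.$$

Evaluate at $(\xi^{k+1},u^{k+1},g,x_B^{k+1})$, where $g$ is the minimizer in (2.17) for the vector $\xi^{k+1}$. By (2.12), $F=\phi_{k+1}+\varepsilon_k$ and $x-\bar x_B-u=\varepsilon_k$. The products $\xi_j^{k+1}s_j^{k+1}=v_j^k(1-v_j^k)/f_k$ differ from their mean by $O(r_k)$, so $\tilde a=O(r_k)+\varepsilon_k$. Finally, $g$ is bounded, and $\sum_j|g_jx_j^{k+1}|\le C\zeta_k$ by (2.16). Lemma 2 with $F_0=1$ gives
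$$|\phi_{k+1}-1|\le C(r_k+\zeta_k)+\varepsilon_k.$$

It follows that, for some $\gamma\in(0,1)$, the sequence $\tilde S_k=S_k+\gamma^k$ satisfies
$$\tilde S_k\le C(r_k+\zeta_k+\gamma^k)\le C(\tilde S_k-\tilde S_{k+1})^{1/2}.$$
Thus $1/\tilde S_{k+1}\ge1/\tilde S_k+\delta$, which proves the claim.

If $\ell=1$, then $z^k=\zeta_k^2/f_k^2$ and Claim 2 finishes the proof. Let $\ell\ge2$. Then $\theta_k\le\beta/\sqrt2<3/5$, so
$$\delta\le\tau_k\equiv\theta_k/\pi_k\le\tfrac32-\delta.\tag{2.18}$$
Define
$$\rho^k=(\xi^k-\xi^{k+1})/\tau_k,\qquad\eta^{k+1}=(1-\tau_k)\rho^k.$$
These vectors lie in $V$ and are orthogonal to $e$.

*Claim 3.* We have $\rho^k=(v_N^k-\theta_ke)/\theta_k+o(r_k)$ and
$$\eta^k=\rho^k+f_kz^k+O(\zeta_k^2)+o(r_k+r_{k-1})+\varepsilon_k .$$

*Proof of Claim 3.* Let $\theta'=(\xi^k)^Tv_N^k/\ell$. Then
$$\theta'-\theta_k=\frac{(\xi^k-e)^T(v_N^k-\theta_ke)}{\ell}=o(r_k),\qquad\xi_j^k-\xi_j^{k+1}=\frac{\xi_j^k(v_j^k-\theta')}{1-\theta'}.$$
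This proves the first formula.

For $j\in N$, (1.3) gives
$$\frac{s_j^{k+1}}{s_j^k}=\frac{\mu_k}{\mu_{k-1}}\cdot\frac{v_j^k}{v_j^{k-1}(1-v_j^{k-1})}.$$
Take logarithms and expand the right side about $\theta_k$ and $\theta_{k-1}$. Since $s_N^k\to e$, we obtain a scalar $\alpha_k$ with
$$\Delta^k=\alpha_ke+\rho^k-\eta^k+o(|\alpha_k|+r_k+r_{k-1}).$$
Apply $\Pi$. By (2.13) and (2.16), the left side becomes $-f_kz^k+\varepsilon_k$. Taking the inner product with $\xi^{k+1}=e+o(1)$ then gives $\alpha_k=O(\zeta_k^2)+o(r_k+r_{k-1})+\varepsilon_k$. This proves the second formula.

*Claim 4.* $D_k\equiv\sum_{i\ge k}(\|z^i\|^2+r_i^2)=O(k^{-3/2})$.

*Proof of Claim 4.* The sum is finite, because $\|z^k\|\le C\zeta_k$ by Claim 1 and (2.16). For a small constant $\kappa>0$, put
$$W_k=(\xi^k)^TG_k\xi^k-2(\eta^k)^TG_k\xi^k-\kappa\|\eta^k\|^2 .$$
The first two terms equal $\|\xi^k-\eta^k\|_{G_k}^2-\|\eta^k\|_{G_k}^2$, where $\|a\|_G^2=a^TGa$. Hence $W_k\ge-Cr_{k-1}^2$. Also $W_k\to0$, by (2.16).

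By (2.13), $|x_j^{k+1}-x_j^k|\le\zeta_kx_j^k+\varepsilon_k$ for $j\in B$. Inserting the minimizer of (2.17) for each of the indices $k$ and $k+1$ in the problem for the other, we get
$$\bigl|\,\|a\|_{G_{k+1}}-\|a\|_{G_k}\bigr|\le\zeta_k\|a\|_{G_k}+\varepsilon_k\|a\| .$$
So replacing $G_{k+1}$ by $G_k$ in $W_{k+1}$ causes an error $O(\zeta_k^3+\zeta_kr_k^2)+\varepsilon_k$.

In $W_k$, write $\xi^k=\xi^{k+1}+\tau_k\rho^k$, so that $G_k\xi^k=z^k+\tau_kG_k\rho^k$. Then substitute the formula of Claim 3 for $\eta^k$. Omitting the index $k$ on the right, we obtain
$$\begin{aligned}W_{k+1}-W_k={}&\tau(2-\tau)\rho^TG\rho+2f\tau\,z^TG\rho+2f\|z\|^2\\&+\kappa\left(\|\rho+fz\|^2-(1-\tau)^2\|\rho\|^2\right)\\&+O(\zeta^3)+o(\|z\|^2+r^2+r_{k-1}^2)+\varepsilon_k .\end{aligned}$$

Completing the square in $\rho$ shows that the first line on the right is at least
$$f\left(2-\frac{f\tau\|G\|}{2-\tau}\right)\|z\|^2 .$$
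Claim 1 gives $f\tau\|G\|\le1+o(1)$, so by (2.18) this is at least $\delta\|z\|^2$. By (2.18) again, the second line is at least $\kappa(\delta\|\rho\|^2-C\|z\|^2)$. For small $\kappa$, the two lines together are at least $\delta(\|z\|^2+r^2)$.

Sum from $k$ to infinity. Claim 2 gives $\sum_{i\ge k}\zeta_i^3\le S_k^{3/2}=O(k^{-3/2})$, and therefore
$$D_k\le Cr_{k-1}^2+Ck^{-3/2}\le C(D_{k-1}-D_k)+Ck^{-3/2}.$$
Thus $D_k\le\frac C{1+C}D_{k-1}+k^{-3/2}$, which implies the claim.

By the Cauchy–Schwarz inequality, $\sum_{k\le i<2k}\|z^i\|\le(kD_k)^{1/2}=O(k^{-1/4})$. Adding these bounds for $k,2k,4k,\dots$ completes the proof. □

**Remark.** The iterates converge linearly in the convex case [10], but not in general. Take $q=x_1(1+x_2)$ on $x\ge0$. Both variables decrease, and (1.3) gives
$$v_2^k=x_2^k\,v_1^k(1-v_1^k)/(1+x_2^{k+1}).$$
Since $\|v^k\|=\beta$, it follows that $v_1^k\ge\delta$ and $v_2^k\asymp x_2^k$. Hence $x_2^k\asymp1/k$.

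The last theorem shows that $\beta^*$ cannot be replaced by a larger number, even for compact, nondegenerate feasible sets.

**Theorem 5.** *For every $\beta\in(\beta^*,1)$ there are $a>0$ and an interior starting point such that Algorithm 1.1, applied to the standard form of*
$$\text{minimize}\quad x_1(1+az)+x_2(1-az)\qquad\text{subject to}\quad0\le x_1,x_2\le1,\quad-1\le z\le1,$$
*generates iterates and dual estimates that do not converge. Every subproblem along this run has a unique solution.*

**Proof.** First omit the bounds $x_1,x_2\le1$. The squared scaled norm of a step $h$ is then
$$h_1^2/x_1^2+h_2^2/x_2^2+\omega(z)h_3^2,\qquad\omega(z)=(1+z)^{-2}+(1-z)^{-2}.$$
For $\rho\in(0,1)$, put
$$\kappa=\frac\rho{1+\rho+\rho^2/2},\qquad v_1=1-\kappa\rho,\qquad v_2=1-\kappa/\rho .$$
Then $v_1-v_2/\rho=\kappa(1-\rho)/2$. The quantity
$$v_1^2+v_2^2+\tfrac12\kappa^2(1-\rho)^2$$
tends to $1$ as $\rho\to0$ and to $18/25$ as $\rho\to1$. Fix $\rho$ so that it equals $\beta^2$. Define $z_0\in(0,1)$, $\mu$ and $a$ by
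$$8z_0^2\,\omega(z_0)=\kappa^2(1-\rho)^2,\qquad\mu=\frac2{v_1+v_2/\rho},\qquad a=\frac{\mu\kappa(1-\rho)}{4z_0}.$$

The step from $(1,\rho,-z_0)$ to $(\kappa\rho,\kappa,z_0)$ has scaled norm $\beta$. Condition (1.1) for this step reads
$$1+az_0=\mu v_1,\qquad1-az_0=\mu v_2/\rho,\qquad a\kappa(1-\rho)=2\mu\,\omega(z_0)z_0,$$
and these equations hold by construction. The form in (1.2) is
$$2ah_3(h_1-h_2)+\mu\left(h_1^2+h_2^2/\rho^2+\omega(z_0)h_3^2\right).$$
It is positive definite if $a^2(1+\rho^2)<\mu^2\omega(z_0)$. This holds because $a^2=\mu^2\omega(z_0)/2$. So the step is the unique solution of (SP).

The iteration commutes with a common scaling of $x_1$ and $x_2$, and with the map $(x_1,x_2,z)\mapsto(x_2,x_1,-z)$. Hence the next point is $(\kappa^2,\kappa^2\rho,-z_0)$, and $z$ alternates between $-z_0$ and $z_0$ forever.

Now restore the upper bounds. They add $h_1^2/(1-x_1)^2+h_2^2/(1-x_2)^2$ to the squared norm. Describe the current point by $(t,x_2/x_1,z)$, where $t=x_1$. Describe the step by $(h_1/x_1,h_2/x_2,h_3)$, and divide the objective by $t$. The data of (SP) are then smooth near $t=0$, and at $t=0$ they are those of the problem just solved.

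At each of the two steps above, the multiplier is positive, the step is nonzero, and (1.2) is strict. So the Jacobian of the optimality equations is nonsingular. By the implicit function theorem, two iterations define a smooth map $\Psi$ near its fixed point $(0,\rho,-z_0)$, and the subproblems keep unique solutions.

The first component of $\Psi$ is $t$ times a smooth function whose value at the fixed point is $\kappa^2$. Thus $(1,0,0)$ is a left eigenvector of the derivative of $\Psi$, with eigenvalue $\kappa^2\in(0,1)$. Consequently $t$ does not vanish identically on the stable subspace, which is the sum of the generalized eigenspaces for the eigenvalues of modulus below one.

By the stable manifold theorem [7, Section 5], there is a local invariant manifold, tangent to this subspace, whose points converge to the fixed point under $\Psi$. This manifold contains points with small $t>0$, and these are interior feasible points. From such a point, $z^{2k}\to-z_0$ and $z^{2k+1}\to z_0$. The dual estimate for $x_1\ge0$ is $1+az^k+o(1)$, so it does not converge either. □

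## 3. Conclusions and remarks

Sun [10] and Monteiro and Tsuchiya [8] removed nondegeneracy assumptions from the analysis of the interior ellipsoid algorithm for convex quadratic programs. Tseng [11] treated a class of nonconvex problems on boxes. We have shown that, for $\beta<3\sqrt2/5$, bounded iterates and their dual estimates converge with no condition on the Hessian and no nondegeneracy assumption. For every larger radius below one this statement is false, although a limit, when it exists, still satisfies the first-order and weak second-order conditions.

The limit need not be a local minimizer; see Tseng and Ye [12]. Our constants depend on the problem and the starting point, so the results give no complexity bound. We have not settled the case $\beta=3\sqrt2/5$, and we do not know whether assumption 3 can be replaced by boundedness of $q$ from below on the feasible set. Another open question is whether the rate $O(k^{-1/4})$ in Theorem 4 can be improved to $O(1/k)$, which by the remark after that theorem would be best possible.

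## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[2] J.F. Bonnans and M. Bouhtou, "The trust region affine interior point algorithm for convex and nonconvex quadratic programming," *RAIRO Recherche Opérationnelle* 29 (1995) 195–217.

[3] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

[4] L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, Cambridge, 1998).

[5] D.M. Gay, "Computing optimal locally constrained steps," *SIAM Journal on Scientific and Statistical Computing* 2 (1981) 186–197.

[6] L.A. Hall and R.J. Vanderbei, "Two-thirds is sharp for affine scaling," *Operations Research Letters* 13 (1993) 197–201.

[7] M.W. Hirsch, C.C. Pugh and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics No. 583 (Springer, Berlin, 1977).

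[8] R.D.C. Monteiro and T. Tsuchiya, "Global convergence of the affine scaling algorithm for convex quadratic programming," *SIAM Journal on Optimization* 8 (1998) 26–58.

[9] R.D.C. Monteiro and Y. Wang, "Trust region affine scaling algorithms for linearly constrained convex and concave programs," *Mathematical Programming* 80 (1998) 283–313.

[10] J. Sun, "A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions," *Mathematical Programming* 60 (1993) 69–79.

[11] P. Tseng, "Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization," *Journal of Global Optimization* 30 (2004) 285–300.

[12] P. Tseng and Y. Ye, "On some interior-point algorithms for nonconvex quadratic optimization," *Mathematical Programming* 93 (2002) 217–225.

[13] T. Tsuchiya, "Global convergence of the affine scaling methods for degenerate linear programming problems," *Mathematical Programming* 52 (1991) 377–404.

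[14] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.

[15] R.J. Vanderbei and J.C. Lagarias, "I.I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* 114 (1990) 109–119.

[16] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.

[17] Y. Ye, "On affine scaling algorithms for nonconvex quadratic programming," *Mathematical Programming* 56 (1992) 285–300.

[18] Y. Ye and E. Tse, "An extension of Karmarkar's projective algorithm for convex quadratic programming," *Mathematical Programming* 44 (1989) 157–179.
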